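# A cubic lower bound for computing transcendental Krylov iterates exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first $n$ iterates of a vector under an $n\times n$ matrix $A$ can be computed in $O(n^\omega)$ field operations, where $\omega>2$ is a feasible exponent for matrix multiplication. We show that this acceleration disappears when a transcendental analytic function $\sigma$, such as $\exp$ or $\tanh$, is applied to each coordinate after each product. Computing exactly the $k$th iterate of $x\mapsto\sigma(Ax)$ requires at least $(k-1)n(n-7)/8$ operations. The bound is unconditional. It holds for real-number algorithms in which every smooth function of two variables costs one operation, while linear combinations, comparisons and smooth preprocessing of $A$ are free. Thus $n$ iterates cost $\Theta(n^3)$, although they can be checked in $O(n^\omega)$. When $\sigma$ acts on only $r$ coordinates and preprocessing is counted, the first $n$ iterates cost $(n^{\omega_0}+nr^2)\,n^{o(1)}$, where $\omega_0$ is the infimum of the feasible exponents. We also obtain an explicit diffeomorphism of $\mathbb R^N$ that costs $O(N\log^2N)$ operations in this model and whose inverse costs $\Theta(N^2)$. The main tool is an argument on Wronskians and heights, which forces every exact algorithm to advance through the iterates in order.

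**Keywords.** Krylov iteration; Algebraic complexity; Lower bounds; Differential algebra.

## 1 Introduction

We study how much nonlinearity a Krylov iteration can contain and still be computed in the time of matrix multiplication. Let $A$ be an $n\times n$ matrix, $u$ a vector, $\sigma$ a function of one variable, and $0\le r\le n$. Starting from $x_0=u$, set

$$
y_t=Ax_{t-1}+b_t,\qquad 
x_t=\big(\sigma(y_{t,1}),\ldots,\sigma(y_{t,r}),\,y_{t,r+1},\ldots,y_{t,n}\big)^{\mathsf T}. \tag{1}
$$

The inputs are the entries of $A$ and $u$. The vectors $b_t$ are either all zero or are further inputs. We call $\sigma$ *transcendental* if it is analytic on an open interval and satisfies no nontrivial polynomial identity $Q(Z,\sigma(Z))=0$. Examples are $\exp$, $\log$, $\sin$, $\tanh$ and the logistic function.

For $r=0$ and $b_t=0$, Eq. (1) defines the Krylov iterates $A^tu$. Keller-Gehrig [13] lowered the cost of $n$ iterates from $O(n^3)$ to $O(n^\omega\log n)$, and Neiger, Pernet and Villard [16] reached $O(n^\omega)$. The latter bound is also the cost of *checking* the iterates by forming the product $A[x_0\ \cdots\ x_{n-1}]$.

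For $r=n$, Eq. (1) is the basic recurrent neural network. Its iterates can still be checked with one matrix product and $n^2$ evaluations of $\sigma$. One may therefore ask whether they too can be computed in subcubic time.

Our main result is that they cannot. If $\sigma$ is transcendental, every exact algorithm in the model described below uses at least

$$
(k-1)\,r(r-7)/8
$$

operations to compute the single vector $x_k$ (Theorem 4.1). For $r=n\ge8$ and all $k\ge2$, computing the iterates one after the other is thus optimal up to a constant factor.

*Earlier lower bounds.* For one matrix-vector product or one polynomial evaluation, tight bounds follow from the parameter counting and substitution arguments of Motzkin, Belaga, Pan and Winograd [5, Chap. 5 and 6]. These bounds do not add up over several evaluations, as fast matrix multiplication shows. Batching can be ruled out by requiring each answer before the next query is revealed. This is done for dynamic algebraic problems [7] and in the online matrix-vector conjecture [10]. We make no such requirement: the whole input is available from the start.

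For programs with irrational operations, the methods of Shamos and Yuval [18] and of Pippenger [17] bound the number of those operations (see also [9]). Only $rk$ of them are needed in Eq. (1). Arguments based on tensor rank give bounds in terms of the matrix multiplication exponent, for instance for the determinant [2] and recently for transformers [21]. For nonlinear recurrent networks, there are conditional lower bounds on parallel depth [15]. To our knowledge, no lower bound for Eq. (1) exceeded the cost of checking the iterates.

*Overview of the approach.* An algorithm need not compute any intermediate iterate, so we measure its progress indirectly. Its first $j$ values, together with the inputs and $x_1,\ldots,x_{t-1}$, generate a field, which we close under differentiation and algebraic extension. We count how many nonlinear coordinates of $x_t$ remain linearly independent modulo this field. The necessary differential algebra is recalled in Section 2.

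In Section 3 we consider a segment of the computation that starts while this count is above $r/2$ for $x_t$, and ends when it is at most $r/2$ for $x_{t+1}$. A short segment reads few earlier values. Many infinitesimal changes of $A$ therefore leave both the segment and the nonlinear coordinates of $x_t$ unchanged, and these changes move $y_{t+1}$ in many independent ways. We show that the transcendence of $\sigma$ allows only one such motion per coordinate. The segment must then have length about $r^2/8$, and Section 4 adds up these lengths. The proof of the statement on motions is deferred to Section 6.

Cutting a computation into segments and counting what each one reads is a familiar device [12]. The use of derivations to study functional transcendence is in the tradition of Ax [1].

*Matching bounds and consequences.* In Section 5 we combine the matrix fraction description of [16] with online multiplication of power series. For $b_t=0$, this computes $n$ iterates in $O(n^\omega+r^2\,\mathsf M(n)\log n)$ operations. For transcendental $\sigma$ and without free preprocessing, we prove the lower bound $\Omega(n^{\omega_0}+nr^2)$. Hence the time of matrix multiplication is attainable precisely when $r\le n^{(\omega_0-1)/2}$, up to factors $n^{o(1)}$.

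The same section gives a nearly quadratic gap between the cost of a map and that of its inverse. It also extends Theorem 4.1 to polynomials $\sigma$ whose degree is large enough in terms of $n$ and $k$.

*Computational model.* An algorithm operates on real numbers. In one *operation* it evaluates a $C^\infty$ function of at most two variables, defined on an open set. Any such function is allowed, including products, quotients, roots, $\sigma$ and special functions. Linear combinations with constant coefficients and branchings on signs are free. When we allow *preprocessing*, all smooth functions of the entries of $A$ are free as well. The algorithm must return the exact answer, after a bounded number of instructions, on some nonempty open set of inputs.

Some regularity of the operations is necessary. With merely continuous functions, Kolmogorov's superposition theorem [14] gives, on a cube, a cost independent of $k$. Our bounds do not concern approximate computation or bit complexity. They also leave open the case of a fixed algebraic or piecewise linear $\sigma$.

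*Notation.* We write $\omega_0$ for the exponent of matrix multiplication in characteristic zero, and $\mathsf M(d)\in O(d\log d\log\log d)$ for the cost of multiplying polynomials of degree $d$. The compositum of two subfields $B$ and $C$ is denoted by $BC$. A vector or matrix used as a set stands for the set of its entries.

## 2 Derivations, programs, trajectories

### 2.1 Derivations

Let $\mathbb K$ be a field of characteristic zero with commuting derivations $\partial_1,\ldots,\partial_N$, and let $\mathbb F$ be their common field of constants. We fix *inputs* $\xi_1,\ldots,\xi_N\in\mathbb K$ with $\partial_i\xi_j=\delta_{ij}$, and write $\nabla g=(\partial_ig)_i$. The main example is the fraction field of the ring $\mathbb F[[\xi-p]]$ of power series at a point $p\in\mathbb F^N$.

For a subfield $B\subseteq\mathbb K$, let $\mathcal V(B)$ be the $B$-space of derivations $\sum_i\beta_i\partial_i$ with $\beta_i\in B$. If $B$ is stable under the $\partial_i$, then $\mathcal V(B)$ preserves $B$ and is closed under the bracket $[D,D']=DD'-D'D$.

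We call $B$ *closed* if it contains $\mathbb F(\xi)$, is stable under the $\partial_i$, and contains every element of $\mathbb K$ that is algebraic over it. The smallest closed field containing a set $\mathcal S$ is denoted by $\operatorname{cl}(\mathcal S)$. Differentiating minimal polynomials shows that the algebraic closure in $\mathbb K$ of a stable field is stable.

For a finite set $\mathcal S$, let $\operatorname{Dep}(\mathcal S)$ be the field of elements killed by every $D\in\mathcal V(\mathbb K)$ that kills $\mathcal S$. Equivalently, $g\in\operatorname{Dep}(\mathcal S)$ when $\nabla g$ is a $\mathbb K$-linear combination of the gradients of $\mathcal S$. One may think of such a $g$ as a function of $\mathcal S$. If $\mathcal S'\subseteq\operatorname{Dep}(\mathcal S)$, then $\operatorname{Dep}(\mathcal S')\subseteq\operatorname{Dep}(\mathcal S)$.

**Lemma 2.1.**

1. *If $\nabla s_1,\ldots,\nabla s_q$ are linearly independent and $\nabla g=\sum_lc_l\nabla s_l$, then every $c_l$ lies in $\operatorname{Dep}(s_1,\ldots,s_q)$.*
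2. *If $B\supseteq\mathbb F(\xi)$ is stable and $\mathcal S\subseteq B$ is finite, then $\operatorname{cl}(B\cup\operatorname{Dep}(\mathcal S))$ is algebraic over $B\operatorname{Dep}(\mathcal S)$.*

*Proof.* Choose $D_l\in\mathcal V(\mathbb K)$ with $D_ls_m=\delta_{lm}$, so that $c_l=D_lg$. If $D\in\mathcal V(\mathbb K)$ kills all the $s_m$, then so does $[D,D_l]$. Both derivations therefore kill $g$, and $Dc_l=[D,D_l]g+D_lDg=0$. This proves (1).

For (2), we may assume that the gradients of $\mathcal S$ are independent. For $g\in\operatorname{Dep}(\mathcal S)$, part (1) gives $\partial_ig=\sum_lc_l\,\partial_is_l\in B\operatorname{Dep}(\mathcal S)$. This compositum is thus stable, and its algebraic closure in $\mathbb K$ is closed. ∎

We call $(y,z)$ a *transcendental pair* if $z\in\operatorname{Dep}(y)$ and $y,z$ are algebraically independent over $\mathbb F$. Recall that elements of a field with a derivation are linearly independent over the constants if and only if their Wronskian is nonzero.

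**Lemma 2.2.** *Let $(y,z)$ be a transcendental pair, and let $D\in\mathcal V(\mathbb K)$ satisfy $Dy\neq0$. Then $y$ and $z$ are algebraically independent over $\ker D$.*

*Proof.* For $g\in\operatorname{Dep}(y)$, define $g'$ by $\nabla g=g'\nabla y$. By Lemma 2.1, $g\mapsto g'$ is a derivation of $\operatorname{Dep}(y)$, and its field of constants is $\mathbb F$. Any finitely many distinct monomials $y^iz^j$ thus have a nonzero Wronskian. This derivation is the restriction of $(Dy)^{-1}D$, so the monomials are linearly independent over $\ker D$. ∎

### 2.2 Programs

Let $\mathcal P=\operatorname{Span}_{\mathbb F}(1,\xi_1,\ldots,\xi_N)$. When preprocessing is allowed, we replace $\mathcal P$ by $\mathcal P+\operatorname{Dep}(A)$. A *program of length $s$* is a sequence $g_1,\ldots,g_s$ in $\mathbb K$ such that

$$
g_j\in\operatorname{Dep}(\ell_j,\ell_j')\quad\text{for some operands}\quad \ell_j,\ell_j'\in\mathcal P+\operatorname{Span}_{\mathbb F}(g_1,\ldots,g_{j-1}).
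$$

It *computes* the elements of $\mathcal P+\operatorname{Span}_{\mathbb F}(g_1,\ldots,g_s)$.

An algorithm in the sense of Section 1 that uses at most $s$ operations yields a program of length at most $s$. Indeed, at each branching, the tested function either vanishes on the current open set of inputs, or has a constant nonzero sign on a nonempty open subset. After finitely many restrictions, all inputs follow the same path. We then expand all values in Taylor series at a point $p$ of the remaining open set. The chain rule gives $g_j\in\operatorname{Dep}(\ell_j,\ell_j')$ in the fraction field of $\mathbb R[[\xi-p]]$. It therefore suffices to prove lower bounds for programs.

### 2.3 Trajectories

Let the inputs be those of Eq. (1). A *trajectory* is a sequence $x_0=u,x_1,\ldots,x_k$ in $\mathbb K^n$ such that, with $y_t=Ax_{t-1}+b_t$, we have $x_{t,i}\in\operatorname{Dep}(y_{t,i})$ for $i\le r$ and $x_{t,i}=y_{t,i}$ for $i>r$. It is *transcendental* if $(y_{t,i},x_{t,i})$ is a transcendental pair for all $t\ge1$ and $i\le r$.

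**Lemma 2.3.** *In $\mathbb F[[\xi-p]]$, let a trajectory be given by $x_{t,i}=\sigma_{t,i}(y_{t,i})$ for $i\le r$, where each $\sigma_{t,i}\in\mathbb F[[Z-y_{t,i}(p)]]$ is nonconstant. Then no $y_{t,i}$ is constant. If no $\sigma_{t,i}$ is algebraic over $\mathbb F(Z)$, the trajectory is transcendental.*

*Proof.* A nonzero element of $\mathbb F[[Z-c]]$ is a power of $Z-c$ times a unit. Substituting for $Z$ a nonconstant series with constant term $c$ is therefore injective.

Suppose that the Jacobian matrix $\partial x_{t-1}/\partial u$ is invertible over $\mathbb K$, as it is for $t=1$. Then so is $\partial y_t/\partial u=A\,\partial x_{t-1}/\partial u$, and no $y_{t,i}$ is constant. By injectivity $\sigma_{t,i}'(y_{t,i})\ne0$, so $\partial x_t/\partial u$ is invertible. This proves the first claim by induction. The second follows by applying injectivity to $Q(Z,\sigma_{t,i}(Z))$ for nonzero polynomials $Q$. ∎

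If $\sigma$ is transcendental, then by the identity theorem none of its Taylor series is algebraic. So Eq. (1) defines a transcendental trajectory at every point where the iterates are defined.

## 3 Segment lengths via vector fields

### 3.1 One segment

Beyond the first iterate, transcendence is used only through the following statement, proved in Section 6.

**Proposition 3.1.** *Let $B$ be closed, let $\mathcal D$ be a $B$-subspace of $\mathcal V(B)$ closed under brackets, and let $C\subseteq\mathbb K$ be the field of elements killed by $\mathcal D$. Let $(y,z)$ be a transcendental pair such that $y\in BC$ and $z$ is algebraic over $BC$. Then*

$$
\dim_B\{Dy: D\in\mathcal D\}\le1 .
$$

The identity $e^{b+c}=e^be^c$, with $b,e^b\in B$ and $c\in C$, shows how dimension one arises. The proposition excludes any comparable separation of variables for $\sigma(b_1c_1+b_2c_2)$ when $b_1$ and $b_2$ move independently and $c_1/c_2\notin B$.

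For a tuple $w$ in $\mathbb K$ and a subfield $B$, let $\operatorname{rk}_B(w)$ be the dimension of the $B$-span of the image of $w$ in the quotient space $\mathbb K/B$. This number cannot increase when $B$ grows. In the next lemma, $\mathcal S$ stands for the earlier values read by a segment of a program.

**Lemma 3.2.** *Let $B$ be closed, let $\mathcal S\subseteq B$ be finite, and put $B'=\operatorname{cl}(B\cup\operatorname{Dep}(\mathcal S))$. Let $w_1,\ldots,w_q\in\operatorname{Dep}(\mathcal S)$. For $1\le i\le r$, let $(y_i,z_i)$ be a transcendental pair with*

$$
y_i=e_i+\sum_{j=1}^qa_{ij}w_j ,
$$

*where $e_i\in B$ and the $a_{ij}$ are distinct inputs. Then*

$$
\big(r-\operatorname{rk}_{B'}(z)\big)\operatorname{rk}_B(w)\le\#\mathcal S+r .
$$

*Proof.* Put $\rho=\operatorname{rk}_B(w)$, so that $V=\operatorname{Span}_B(1,w_1,\ldots,w_q)$ has dimension $\rho+1$. Choose a set $I$ of $\operatorname{rk}_{B'}(z)$ indices such that every $z_i$ lies in the $B'$-span of $1$ and $(z_l)_{l\in I}$.

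Let $\mathcal D_0$ be the space of those $D\in\mathcal V(B)$ that kill $\mathcal S$. Since $\mathcal S\subseteq B$, it has codimension at most $\#\mathcal S$. Its elements kill the $w_j$, so

$$
Dy_i=De_i+\sum_j(Da_{ij})\,w_j\in V\qquad(D\in\mathcal D_0).
$$

This defines a $B$-linear map $\Phi:\mathcal D_0\to V^r$, $D\mapsto(Dy_i)_i$. Modulo $B^r$, it is the restriction of the map

$$
\mathcal V(B)\to(V/B)^r,\qquad D\mapsto\Big(\sum_j(Da_{ij})\,w_j\Big)_i .
$$

The latter map is surjective, because the $Da_{ij}$ can be prescribed freely. Hence $\dim_B\Phi(\mathcal D_0)\ge r\rho-\#\mathcal S$.

Let $\mathcal D$ be the space of those $D\in\mathcal D_0$ that kill $y_i$ for all $i\in I$. Then $\Phi(\mathcal D)$ consists of the elements of $\Phi(\mathcal D_0)$ whose components in $I$ vanish, so

$$
\dim_B\Phi(\mathcal D)\ge r\rho-\#\mathcal S-(\rho+1)\,\#I. \tag{2}
$$

As the annihilator of a set in $\mathcal V(B)$, the space $\mathcal D$ is closed under brackets. Its field of constants $C$ contains $\operatorname{Dep}(\mathcal S)$ and the $z_i$ with $i\in I$. In particular, every $y_i$ lies in $BC$. By Lemma 2.1, $B'$ is algebraic over $BC$, and by the choice of $I$ so is every $z_i$.

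Proposition 3.1 now bounds by one the dimension of each component of $\Phi(\mathcal D)$. The components in $I$ are zero, so $\dim_B\Phi(\mathcal D)\le r-\#I$. Together with Eq. (2), this gives $(r-\#I)\rho\le\#\mathcal S+r$. ∎

### 3.2 Chaining the segments

**Lemma 3.3.** *Suppose that some of the pairs $(j,t)$, with $0\le j\le s$ and $1\le t\le k$, are declared* settled. *Assume that $(s,k)$ is settled and $(0,1)$ is not. Let $\gamma\ge1$ be such that $\beta-\alpha\ge\gamma$ whenever $\alpha\le\beta$, the pair $(\alpha,t)$ is not settled, and $(\beta,t+1)$ is settled. Then $s\ge(k-1)(\gamma-1)$.*

*Proof.* Let $\tau_t$ be the least $j$ such that $(j,t)$ is settled, or $\infty$ if there is none. We have $\tau_1\ge1$ and $\tau_k\le s$. By induction, it suffices to show that $\tau_t\ge1$ implies $\tau_{t+1}\ge\tau_t+\gamma-1$.

This is clear if $\tau_{t+1}=\infty$. Otherwise put $\beta=\tau_{t+1}$ and $\alpha=\min(\beta,\tau_t-1)$. The pair $(\alpha,t)$ is not settled, so $\beta-\alpha\ge\gamma>0$. This forces $\alpha=\tau_t-1$, and the inequality follows. ∎

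## 4 The lower bound

**Theorem 4.1.** *Every program, with or without preprocessing, that computes the last vector $x_k$ of a transcendental trajectory has length at least*

$$
(k-1)\,r(r-7)/8 .
$$

*In particular, if $\sigma$ is transcendental, every algorithm in the model of Section 1 that computes the iterate $x_k$ of Eq. (1) uses at least this many operations.*

*Proof.* We may assume that $r\ge8$ and that preprocessing is allowed. Let $g_1,\ldots,g_s$ be the program, and let $z_t=(x_{t,1},\ldots,x_{t,r})$. Define

$$
B_{j,t}=\operatorname{cl}\big(\operatorname{Dep}(A)\cup\{g_1,\ldots,g_j\}\cup x_1\cup\cdots\cup x_{t-1}\big),\qquad \rho(j,t)=\operatorname{rk}_{B_{j,t}}(z_t).
$$

The field $B_{j,t}$ contains $\mathcal P$ and $y_t$. Declare $(j,t)$ settled when $\rho(j,t)\le r/2$. Since the program computes $x_k$, we have $\rho(s,k)=0$, and $(s,k)$ is settled.

*The first iterate.* We show that $\rho(0,1)=r$. Fix $i\le r$ and let $D=\sum_j(A^{-1})_{ji}\,\partial/\partial u_j$, so that $Dy_{1,l}=\delta_{il}$ for $1\le l\le n$. The field $C=\ker D$ contains $\operatorname{Dep}(A)$, all the $b_t$, and the elements $y_{1,l}$ and $x_{1,l}$ for $l\ne i$. Since $u=A^{-1}(y_1-b_1)$, the field $C(y_{1,i})$ contains all inputs.

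By Lemma 2.1, $B_{0,1}$ is algebraic over $C(y_{1,i})$. By Lemma 2.2, $x_{1,i}$ is not. Hence $x_{1,i}$ is not in the $B_{0,1}$-span of $1$ and the other coordinates of $z_1$. This holds for every $i\le r$, so $\rho(0,1)=r$ and $(0,1)$ is not settled.

*From one iterate to the next.* Let $0\le\alpha\le\beta\le s$ and $1\le t<k$, and put $B=B_{\alpha,t}$. For $\alpha<j\le\beta$, write each of the two operands of $g_j$ as the sum of an *old part* in $\mathcal P+\operatorname{Span}_{\mathbb F}(g_1,\ldots,g_\alpha)$ and an $\mathbb F$-linear combination of $g_{\alpha+1},\ldots,g_{j-1}$. Let $\mathcal S$ consist of these old parts and of $y_{t,1},\ldots,y_{t,r}$. Then

$$
\mathcal S\subseteq B,\qquad \#\mathcal S\le2(\beta-\alpha)+r .
$$

By induction on $j$, the field $\operatorname{Dep}(\mathcal S)$ contains $g_{\alpha+1},\ldots,g_\beta$. It also contains $z_t$, and the other coordinates of $x_t$ lie in $B$. Therefore $B'=\operatorname{cl}(B\cup\operatorname{Dep}(\mathcal S))$ contains $B_{\beta,t+1}$, and $\operatorname{rk}_{B'}(z_{t+1})\le\rho(\beta,t+1)$. Moreover, for $i\le r$,

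$$
y_{t+1,i}=e_i+\sum_{j\le r}a_{ij}x_{t,j},\qquad e_i=b_{t+1,i}+\sum_{j>r}a_{ij}y_{t,j}\in B .
$$

Lemma 3.2, applied with $w=z_t$ and $z=z_{t+1}$, yields

$$
\big(r-\rho(\beta,t+1)\big)\,\rho(\alpha,t)\le2(\beta-\alpha)+2r. \tag{3}
$$

Suppose that $(\alpha,t)$ is not settled and $(\beta,t+1)$ is. The left-hand side of Eq. (3) is then at least $\lceil r/2\rceil(\lfloor r/2\rfloor+1)\ge r(r+2)/4$. Thus $\beta-\alpha\ge\gamma$ with $\gamma=r(r-6)/8\ge2$. Lemma 3.3 gives $s\ge(k-1)(\gamma-1)$, and $\gamma-1\ge r(r-7)/8$ because $r\ge8$.

The statement on algorithms follows from Section 2.2 and Lemma 2.3. ∎

For $r=n$, direct evaluation of Eq. (1) takes $k(n^2+n)$ operations. The theorem is thus tight within a factor $8+o(1)$ as $n$ and $k$ grow.

## 5 Matching bounds and consequences

### 5.1 Few nonlinear coordinates

In this subsection $k=n$, all $b_t$ are zero, and there is no free preprocessing.

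**Theorem 5.1.** *The iterates $x_1,\ldots,x_n$ can be computed with $rn$ evaluations of $\sigma$ and $O(n^\omega+r^2\,\mathsf M(n)\log n)$ field operations, additions and zero tests included. If $\sigma$ is transcendental, every algorithm in the model of Section 1 that computes them uses $\Omega(n^{\omega_0}+nr^2)$ operations.*

The upper bound rests on the following result, which uses the kernel basis algorithm of Zhou, Labahn and Storjohann [20].

**Lemma 5.2** ([16, Lem. 2.1 and 3.3]). *Given $A'\in\mathbb F^{n\times n}$ and $U\in\mathbb F^{n\times m}$ with $m\in O(n)$, one can compute in $O(n^\omega)$ field operations matrices $S\in\mathbb F[X]^{n\times m}$ and $T\in\mathbb F[X]^{m\times m}$ such that $(I-XA')S=UT$, the matrix $T(0)$ is invertible, and the column degrees of $\left[\begin{smallmatrix}S\\T\end{smallmatrix}\right]$ sum to at most $n$.*

Below, $[X^t]$ extracts the coefficient of $X^t$, and $w=\sum_tw_tX^t$.

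> **Algorithm 1** `NonlinearIterates`$(A,u,r)$
>
> **Input:** an $n\times n$ matrix $A$, a vector $u$, an integer $0\le r\le n$
>
> **Output:** the iterates $x_1,\ldots,x_n$ of Eq. (1) with $b_t=0$
>
> 1. $A'\gets A$ with its first $r$ rows set to zero; $U\gets$ the first $r$ columns of $I$, followed by $u$
> 2. $(S,T)\gets$ the matrices of Lemma 5.2; write $T=T(0)+XT_+$
> 3. $R\gets$ the first $r$ rows of $AS$; $\ w_0\gets T(0)^{-1}(0,\ldots,0,1)^{\mathsf T}$
> 4. **for** $t=1,\ldots,n$, computing the products $Rw$ and $T_+w$ online:
>    - $z_t\gets\sigma([X^{t-1}]\,Rw)$, entry by entry
>    - $w_t\gets T(0)^{-1}\big(\left[\begin{smallmatrix}z_t\\0\end{smallmatrix}\right]-[X^{t-1}]\,T_+w\big)$
> 5. **return** $[X^t]\,Sw$ for $t=1,\ldots,n$

*Proof of the upper bound.* By construction, $Tw\equiv\left[\begin{smallmatrix}z\\1\end{smallmatrix}\right]\bmod X^{n+1}$, where $z=\sum_{t\ge1}z_tX^t$. Since $(I-XA')Sw=UTw$, the vectors $\tilde x_t=[X^t]\,Sw$ satisfy

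$$
\tilde x_0=u,\qquad \tilde x_t=A'\tilde x_{t-1}+\begin{bmatrix}z_t\\0\end{bmatrix}.
$$

Also, $[X^{t-1}]\,Rw$ consists of the first $r$ coordinates of $A\tilde x_{t-1}$. Hence $\tilde x_t=x_t$.

The coefficients of the columns of $S$ form a constant matrix with at most $n+r+1$ columns. Computing $R$ and performing Line 5 are therefore each one product of constant matrices of dimensions $O(n)$. These products, Line 2 and the inversion of $T(0)$ cost $O(n^\omega)$.

Step $t$ of Line 4 needs only $w_0,\ldots,w_{t-1}$. The loop thus amounts to $O((r+1)^2)$ online products of scalar series, each of cost $O(\mathsf M(n)\log n)$ [6, 11], and $O(n(r+1)^2)$ further field operations. ∎

For the lower bound we use the standard passage from second derivatives to tensor rank.

**Lemma 5.3.** *Let $m=\lfloor(n-r)/2\rfloor\ge1$. A program without preprocessing that computes the vectors $x_1,\ldots,x_n$ of a trajectory has length $s\ge m^{\omega_0}/2$.*

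*Proof.* If $\nabla g=c\nabla\ell+c'\nabla\ell'$, then the Hessian of $g$ is a linear combination of the Hessians of $\ell$ and $\ell'$, plus $\nabla c\otimes\nabla\ell+\nabla c'\otimes\nabla\ell'$. The Hessians of all computed elements thus lie in the $\mathbb K$-span of $2s$ bilinear forms of rank at most one.

For $\Delta,\Delta'\in\mathbb K^{n\times n}$, let $J_t(\Delta)$ and $H_t(\Delta,\Delta')$ be the first and second differentials of $x_t$ with respect to $A$. Let $\Lambda\subseteq\mathbb K^n$ be the space of vectors whose first $r$ coordinates vanish, and let $\pi$ extract the last $n-r$ coordinates. We have $J_0=0$, and there are diagonal matrices $\Sigma_t$, acting as the identity on $\Lambda$, such that

$$
J_t(\Delta)=\Sigma_t\big(\Delta x_{t-1}+AJ_{t-1}(\Delta)\big). \tag{4}
$$

Differentiating $\pi x_{t+1}=\pi Ax_t$ twice gives

$$
\pi(H_{t+1}-AH_t)(\Delta,\Delta')=\pi\big(\Delta J_t(\Delta')+\Delta'J_t(\Delta)\big). \tag{5}
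$$

We first check that $x_0,\ldots,x_{m-1}$ are linearly independent. Let $t\ge1$ be minimal such that there is a relation $x_t=\sum_{l<t}c_lx_l$. Given $v\in\Lambda$, choose $\Delta$ with $\Delta x_{t-1}=v$ and $\Delta x_l=0$ for $l<t-1$. By Eq. (4), $J_l(\Delta)=0$ for $l<t$ and $J_t(\Delta)=v$. Differentiating the relation in the direction $\Delta$ shows that $v\in\operatorname{Span}(x_0,\ldots,x_{t-1})$. Hence $t\ge\dim\Lambda\ge2m$.

Since $\dim\Lambda\ge2m$, there is an $n\times m$ matrix $V$ with columns in $\Lambda$ such that $[x_0\ \cdots\ x_{m-1}\ V]$ has rank $2m$. Let $P\in\mathbb K^{(n-r)\times m}$ and $Q=[q_1\ \cdots\ q_m]\in\mathbb K^{m\times m}$, and put $q_0=0$. We can choose $\Delta$ linearly in $P$ and $\Delta'$ linearly in $Q$ so that

$$
\pi\Delta V=P,\qquad \Delta x_{t-1}=0,\qquad\Delta'x_{t-1}=Vq_t-AVq_{t-1}\qquad(1\le t\le m).
$$

By Eq. (4), $J_t(\Delta)=0$ and $J_t(\Delta')=Vq_t$ for $t\le m$. The right-hand side of Eq. (5) is then $Pq_t$. So the bilinear map $(P,Q)\mapsto PQ$ has rank at most $2s$ over $\mathbb K$. This rank is at least $m^{\omega_0}$, as the exponent depends only on the characteristic [5, Chap. 15]. ∎

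*Proof of the lower bound in Theorem 5.1.* If $r>n/2$, Theorem 4.1 gives $\Omega(n^3)$. Otherwise Lemma 5.3 gives $\Omega(n^{\omega_0})$. This dominates $nr^2$ when $r<14$, and Theorem 4.1 gives $\Omega(nr^2)$ when $r\ge14$. ∎

### 5.2 A map much cheaper than its inverse

Replacing matrix multiplication by multipoint evaluation widens the gap between checking and computing. For $a=(a_0,\ldots,a_d)$, let $f_a(Z)=\sum_ja_jZ^j$, and consider the scalar recurrence

$$
x_0=u,\qquad y_t=f_a(x_{t-1})+b_t,\qquad x_t=\sigma(y_t), \tag{6}
$$

with inputs $a,u,b_1,\ldots,b_k$.

**Theorem 5.4.** *If $\sigma$ is transcendental, computing $x_k$ in Eq. (6) requires at least $(k-1)(d-4)/2$ operations in the model of Section 1, even if all smooth functions of $a$ are free.*

*Proof.* Assume $d>4$. Since $\partial y_t/\partial b_t=1$, the series $y_t$ is nonconstant, and $(y_t,x_t)$ is a transcendental pair as in Lemma 2.3. Define $B_{j,t}$ as in Theorem 4.1, with $a$ in place of $A$, and declare $(j,t)$ settled when $x_t\in B_{j,t}$. The pair $(s,k)$ is settled. With $C=\ker\partial/\partial b_1$, the field $B_{0,1}$ is algebraic over $C(y_1)$ by Lemma 2.1. So $(0,1)$ is not settled, by Lemma 2.2.

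Let $\alpha\le\beta$, with $(\alpha,t)$ not settled and $(\beta,t+1)$ settled. Then $x_t$ is transcendental over the closed field $B=B_{\alpha,t}$, so $w=(x_t,x_t^2,\ldots,x_t^d)$ has $\operatorname{rk}_B(w)=d$. Let $\mathcal S$ consist of $y_t$ and the old parts of the operands of $g_{\alpha+1},\ldots,g_\beta$. As before, $B'=\operatorname{cl}(B\cup\operatorname{Dep}(\mathcal S))$ contains $B_{\beta,t+1}$, and hence $x_{t+1}$.

Lemma 3.2 with $r=1$ and $e_1=a_0+b_{t+1}$ gives $d\le2(\beta-\alpha)+2$. We conclude by Lemma 3.3 with $\gamma=(d-2)/2$. ∎

**Corollary 5.5.** *Let $N=2d+2$, and define $\Psi(a,u,y_1,\ldots,y_d)=(a,u,b_1,\ldots,b_d)$ by*

$$
b_1=y_1-f_a(u),\qquad b_t=y_t-f_a(e^{y_{t-1}})\quad(2\le t\le d).
$$

*Then $\Psi$ is an analytic diffeomorphism of $\mathbb R^N$. Using ring operations and exponentials, $\Psi$ can be computed in $O(N\log^2N)$ steps and $\Psi^{-1}$ in $O(N^2)$ steps. In the model of Section 1, computing $\Psi^{-1}$ on any nonempty open set requires $\Omega(N^2)$ operations.*

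*Proof.* Computing $\Psi$ takes $d-1$ exponentials, one multipoint evaluation of $f_a$ and $d$ subtractions. Over $\mathbb R$ this costs $O(d\log^2d)$ [8, Chap. 8 and 10]. The inverse is given by Eq. (6) with $\sigma=\exp$ and $k=d$, and Horner's rule evaluates it in $O(d^2)$ steps. One more exponential turns $y_d$ into $x_d$, so Theorem 5.4 gives the lower bound. ∎

### 5.3 Polynomials of large degree

Theorem 4.1 holds in any differential field as in Section 2.1, so it extends to polynomials by compactness. The argument gives no explicit value for the degree threshold.

**Corollary 5.6.** *For all $n$ and $k$ there is an integer $\delta$ such that the bound of Theorem 4.1 holds for Eq. (1) whenever $\sigma$ is a real polynomial of degree at least $\delta$, even though evaluating $\sigma$ counts as one operation.*

*Proof.* Suppose not. Then for some $r$, and some $s$ below the bound, there are polynomials $\sigma_\nu$ of degrees tending to infinity whose $k$th iterates are computed by programs of length $s$, in fields $\mathbb K_\nu$. Let $\mathbb K$ be a nonprincipal ultraproduct of these differential fields. Its field of constants $\mathbb F$ is the corresponding ultrapower of $\mathbb R$. The conditions defining trajectories and programs are first-order. We thus obtain a trajectory in $\mathbb K$ and a program of length $s$ that computes its last vector.

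Suppose that $Q(y_{t,i},x_{t,i})=0$ for some $t\geq1$, some $i\le r$ and a nonzero $Q\in\mathbb F[Y,Z]$. For infinitely many $\nu$, the same relation then holds in $\mathbb K_\nu$ with a nonzero real polynomial $Q_\nu$ of degree at most $\deg Q$. By Lemma 2.3, $y_{t,i}$ is nonconstant in $\mathbb K_\nu$, so $Q_\nu(Y,\sigma_\nu(Y))=0$. Thus $Z-\sigma_\nu(Y)$ divides $Q_\nu$, which is impossible for large $\nu$. The trajectory in $\mathbb K$ is therefore transcendental, contradicting Theorem 4.1. ∎

## 6 Wronskians and heights

We now prove Proposition 3.1. The statement is related to the classical fact that a separately algebraic analytic function is algebraic [3]. Bounding the height of a Wronskian is a standard technique for Diophantine problems over function fields [4].

Suppose, for a contradiction, that there are $D_1,D_2\in\mathcal D$ such that $D_1y$ and $D_2y$ are linearly independent over $B$. Then

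$$
\lambda=D_1y/D_2y
$$

does not lie in $B$. Since $B$ is closed, $\lambda$ is transcendental over $B$. We will express large powers of $\lambda$ as quotients of elements whose heights are too small.

### 6.1 Descent to the compositum

The field $BC$ is stable under $\mathcal D$ and contains $y$. It is therefore stable under the derivations

$$
\widetilde D=D-\frac{Dy}{D_1y}\,D_1\qquad(D\in\mathcal D).
$$

Let $G\subseteq\mathbb K$ be their common field of constants. It contains $C$ and $y$, and it contains $z$ because $z\in\operatorname{Dep}(y)$. For $g\in G$ put $g'=D_1g/D_1y$, so that

$$
Dg=g'\,Dy\qquad\text{for all }D\in\mathcal D. \tag{7}
$$

Since $[D,D_1]\in\mathcal D$, Eq. (7) gives $[D,D_1]g=g'\,[D,D_1]y$. Expanding the bracket instead gives

$$
[D,D_1]g=(Dg')(D_1y)-(D_1g')(Dy)+g'\,[D,D_1]y .
$$

Comparing the two expressions shows that $\widetilde Dg'=0$. Thus $g\mapsto g'$ is a derivation of $G$. By Eq. (7), its field of constants is $C$.

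Let $z^e+\sum_{l<e}h_lz^l=0$ be the minimal equation of $z$ over $BC$. Applying $\widetilde D$ gives $\sum_{l<e}(\widetilde Dh_l)z^l=0$, so every $h_l$ lies in $G$ by minimality. Since $C\subseteq\ker D_1$, Lemma 2.2 shows that $y$ and $z$ are algebraically independent over $C$. Some coefficient $h=h_l$ is therefore transcendental over $C(y)$. We have found elements

$$
y,h\in G\cap BC\quad\text{that are algebraically independent over }C.
$$

### 6.2 Two Wronskians

Write $y=p_1/p_0$ and $h=p_2/p_0$, where $p_0,p_1,p_2$ are $B$-linear combinations of finitely many nonzero elements $c_1,\ldots,c_q\in C$. Let $V_d$ be the $B$-span of the monomials of degree $d$ in the $c_l$. Each $V_d$ is stable under $\mathcal D$, and $V_dV_{d'}\subseteq V_{d+d'}$.

Fix $d\ge1$. Let $f_1,\ldots,f_m$ be the monomials $y^ih^j$ with $i+j\le d$, so that $m=(d+1)(d+2)/2$, and put $\mu=m(m-1)/2$. The $f_l$ lie in $G$ and are linearly independent over $C$. Their Wronskian $W$ for the derivation $g\mapsto g'$ is therefore nonzero.

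For $D\in\mathcal D$ and $f\in G$, Eq. (7) gives by induction

$$
D^jf=(Dy)^jf^{(j)}+\sum_{i<j}\eta_{ji}f^{(i)},
$$

with coefficients $\eta_{ji}\in\mathbb K$ that do not depend on $f$. The Wronskian of the $f_l$ for $D$ is thus $(Dy)^\mu W$. Multiplying all $m$ arguments of a Wronskian by the same element multiplies it by the $m$th power of that element. Hence, for $i=1,2$,

$$
P_i:=\operatorname{Wr}_{D_i}\big(p_0^df_1,\ldots,p_0^df_m\big)=p_0^{dm}\,(D_iy)^\mu\,W\ne0 .
$$

All entries of these two determinants lie in $V_d$. We conclude that

$$
\lambda^\mu=P_1/P_2\qquad\text{with }P_1,P_2\in V_{dm}\setminus\{0\}. \tag{8}
$$

### 6.3 Comparing heights

The field $E=B(c_1,\ldots,c_q)$ contains $y$ and is stable under $\mathcal D$, so it contains $\lambda$. Extend $\lambda$ to a transcendence basis of $E$ over $B$. Let $E_0$ be the algebraic closure in $E$ of the field generated over $B$ by the other elements of this basis. Then $E$ is a function field of one variable over $E_0$, and $\lambda\notin E_0$.

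For $f\in E\setminus\{0\}$, let $\operatorname{ht}(f)$ be the degree of its divisor of poles. This equals the degree of its divisor of zeros, and it is positive when $f\notin E_0$ [19, Sec. 1.4]. In particular,

$$
\operatorname{ht}(\lambda^\mu)\ge\mu,\qquad \operatorname{ht}(P_1/P_2)\le\operatorname{ht}(P_1)+\operatorname{ht}(P_2).
$$

Put $\kappa=\sum_l\operatorname{ht}(c_l)$, which does not depend on $d$. The divisor of poles of a nonzero element of $V_{dm}$ is at most $dm$ times the sum of the divisors of poles of the $c_l$. Thus $\operatorname{ht}(P_i)\le dm\kappa$, and Eq. (8) gives

$$
\frac{m(m-1)}2\le2dm\kappa,\qquad\text{that is,}\qquad\frac{(d+1)(d+2)}2-1\le4\kappa d .
$$

This fails for large $d$, which proves Proposition 3.1. ∎
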